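# Mutual Information Limits the Distribution Shifts That a Representation Can See

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representations that carry little information about the input are expected to keep their performance beyond the training distribution. We identify a class of shifts for which this is a theorem. Consider any encoder with $m$ conditionally independent noisy units, and let $C$ be the largest mutual information between input and representation over laws on the training support. We prove that the cross-entropy of every decoder is nearly unchanged under every testing law that preserves the joint distribution of the label and any $O((1+C)\log m)$ features. The testing law is otherwise arbitrary and may be singular with respect to the training law. The order is optimal up to the logarithm. We also show that $C$ cannot be replaced by the mutual information at the training and testing laws, and that marginals cannot be replaced by moments. The proof rests on a Newton interpolation formula whose nodes are chosen by an online learning algorithm.

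## 1 Introduction

A classifier is rarely used on the distribution it was trained on. The new domain is often made of familiar features in unfamiliar combinations, so that no density ratio links it to the old one. Vera, Piantanida and Rey Vega (2019) proposed that the mutual information between the input and its stochastic representation governs the cross-entropy in such situations. Their theorem compares the empirical testing cross-entropy with its expectation under the *testing* law. It does not compare testing with training, and so it leaves a question open: against which shifts does a small mutual information protect?

The information bottleneck bounds of Shamir et al. (2010), Hafez-Kolahi et al. (2019) and Kawaguchi et al. (2023) concern sampling error under a single law. Domain adaptation bounds (Ben-David et al., 2010; Federici et al., 2021) contain a discrepancy between the two domains, which is the quantity we want to control. Dong and Ma (2023) and Klivans et al. (2024) obtain guarantees from low-order statistics of the testing law, for restricted classes of predictors.

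The closest results that cover arbitrary decoders are of three kinds. First, a law with fewer than $2^k$ atoms is determined by its marginals of order $k$ (Kahle, 2010; see also Wigderson and Yehudayoff, 2016). Second, a product channel can be compared with an erasure channel, so that the relevant order is the sum of the contraction coefficients of its units (Samorodnitsky, 2016; Polyanskiy and Wu, 2017). Third, moment comparisons for Gaussian mixtures give an order governed by the signal energy (Wu and Yang, 2020; Doss et al., 2023). The first approach ignores the noise, and the other two ignore redundancy between units. All three quantities can grow polynomially with the width while the mutual information stays bounded.

### 1.1 Our Contribution

Theorem 1 shows that mutual information itself bounds the order of the statistics that a representation can see. The dependence is linear, up to a logarithm of the width. The information is measured on the training support only, and nothing is assumed about the weights, the noise distribution or the dependence between features. To our knowledge, no bound polynomial in the information and polylogarithmic in the width was known, even for Gaussian units.

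Two consequences follow. On most inputs, the loss of every decoder is close to a sum of low-order interactions between features. If the labels also come from a low-information encoder, unlabeled statistics suffice. Theorem 2 is a simpler companion result for the variational bound used in training.

Section 2 describes the model and Section 3 states the bounds. Section 4 gives examples and lower bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Representation and Statistical Learning under Shift

Let $\mathcal X$ be a measurable input space and $\mathcal Y$ a finite label set. The training law $p$ and the testing law $p'$ are distributions on $\mathcal X\times\mathcal Y$. An encoder $q_{U|X}$ produces a representation $U=(U_1,\dots,U_m)$, and a decoder $Q(y|u)$ predicts the label. As in Vera et al. (2019), the loss is
$$\ell(x,y)=\mathbb E\big[-\log Q(y|U)\,\big|\,X=x\big].$$
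Write $\mathcal L_p(Q)=\mathbb E_p[\ell(X,Y)]$. Let $\mathcal L_{\rm emp}(Q,\mathcal S_n)$ be the average loss on a testing set $\mathcal S_n$ of $n$ independent samples from $p'$. The laws of $(U,Y)$ in the two domains are $p_{UY}$ and $p'_{UY}$.

**Definition 1 (Error gap).** $\mathcal E_{\rm gap}(Q,\mathcal S_n)=|\mathcal L_{\rm emp}(Q,\mathcal S_n)-\mathcal L_p(Q)|$.

The reference value is the risk under the training law, so this gap includes the effect of the shift.

The $j$-th *feature* $\theta_j(x)$ is the law of $U_j$ given $X=x$. For a parametric unit, it is the parameter computed before the noise is drawn. Put $\theta_T=(\theta_j)_{j\in T}$.

**Definition 2 (Shift at order $k$).** $\Delta_k(p,p')$ is the maximum, over sets $T$ of at most $k$ units, of the total variation distance between the laws of $(\theta_T(X),Y)$ under $p$ and under $p'$.

Thus $\Delta_k=0$ means that any $k$ features occur with the label as they did in training. Larger combinations are unrestricted.

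**Definition 3 (Information on the training support).** Fix a measurable set $S\subseteq\mathcal X$ with $p_X(S)=1$. Put
$$C=\sup_\pi\ \mathcal I(\pi;q_{U|X}),$$
where $\pi$ ranges over finitely supported laws on $S$, and $\mathcal I$ is the mutual information between $X\sim\pi$ and $U$.

For every law $\tilde q$ of the representation, whether or not it is a product,
$$C\le \sup_{x\in S}\mathcal D\big(q_{U|X}(\cdot|x)\,\|\,\tilde q\big).\tag{1}$$

## 3 Information-Theoretic Bounds on the Gap

**Assumptions 1.** The encoder has the form $q_{U|X}(u|x)=\prod_{j=1}^m q_j(u_j|x)$. Each $q_j$ is a jointly measurable density with respect to a $\sigma$-finite measure on a standard Borel space. Decoders satisfy $Q(y|u)\ge\eta>0$.

*Remark 1.* The features may be computed by an arbitrary deep network, trained in any way independent of $\mathcal S_n$. Everything after the noisy layer belongs to the decoder.

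**Theorem 1 (Information bounds the order).** There is a universal constant $K$ with the following property. Let Assumptions 1 hold, let $\varepsilon\in(0,1)$, and put $r=1+C+\log(1/\varepsilon)$. Let $k$ be an integer with
$$k\ \ge\ K\,r\log\Big(2+\frac mr\Big).\tag{2}$$
Then every testing law $p'$ satisfies
$$\mathrm{TV}(p_{UY},p'_{UY})\ \le\ \varepsilon+(2m)^k\,\Delta_k(p,p').\tag{3}$$
In particular, if $\Delta_k(p,p')=0$, then $|\mathcal L_{p'}(Q)-\mathcal L_p(Q)|\le\varepsilon\log(1/\eta)$ for all decoders simultaneously. In that case each fixed decoder satisfies, with probability at least $1-\delta$,
$$\mathcal E_{\rm gap}(Q,\mathcal S_n)\le\Big(\varepsilon+\sqrt{\tfrac{\log(2/\delta)}{2n}}\Big)\log\frac1\eta .$$

The proof is in Appendix A. The terms have the following roles.

- **$C$:** Redundant units are not charged separately. The testing law need not live on $S$, and its own mutual information is not assumed to be small.
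- **$m$:** Without an information constraint, the order can be as large as $m$. Here the width enters the order only through a logarithm.
- **$\varepsilon$:** The order grows only logarithmically with the accuracy.
- **$\Delta_k$:** Exact matching is not required, although the tolerance is exponentially small in $k$.
- **$K$:** Our constant is very large and has not been optimized. The theorem describes a scaling and is not a numerical certificate.

Say that a function has *order $k$* if it is a finite sum of bounded measurable terms, each depending only on the label and at most $k$ features. The first corollary involves the mutual information at a single law.

**Corollary 1 (Low-order structure).** Let $\mathcal X$ be finite and put $I=\mathcal I(p_X;q_{U|X})$. Let $k$ satisfy (2) with $r=1+I/\varepsilon+\log(1/\varepsilon)$. There is a set $S'$ with $p_X(S')\ge1-\varepsilon$ such that the loss of every decoder is within $\varepsilon\log(1/\eta)$ of a function of order $k$, uniformly on $S'\times\mathcal Y$.

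**Corollary 2 (No testing labels).** Suppose that in both domains $Y$ is drawn from one fixed kernel applied to $U^*$. Here $U^*$ is produced from $X$ by a second product encoder with independent noise, width $m^*$, and information $C^*$ on $S$. Then Theorem 1 holds with $C+C^*$ and $m+m^*$ in place of $C$ and $m$, and with $\Delta_k$ computed from the features of both encoders, without the label.

Vera et al. (2019) estimate information through a product prior $\prod_j\tilde q_j$, that is, through the mean of
$$\rho(x)=\sum_{j=1}^m\mathcal D\big(q_j(\cdot|x)\,\|\,\tilde q_j\big).$$
For this cruder quantity the logarithm disappears and a moment condition suffices.

**Theorem 2 (Variational bound).** Under Assumptions 1, if $\Delta_{2s}(p,p')=0$ for an integer $s\ge1$, then
$$\mathrm{TV}(p_{UY},p'_{UY})\le 6\,\Big(\mathbb E_p\big[(100\,\rho(X)/s)^s\big]\Big)^{1/2}.$$

## 4 Examples and Lower Bounds

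### 4.1 Normal, Log-Normal and RBM Encoders

The three encoders of Vera et al. (2019) satisfy Assumptions 1. For a normal unit, the feature is its mean and variance. For a log-normal unit, it is the mean and variance of $\log U_j$. For a restricted Boltzmann machine, it is the pre-activation $b_j+\langle w_j,x\rangle$.

The following example separates Theorem 1 from the earlier approaches. Let $m$ be a large perfect square and let $Y$ be uniform on $\{\pm1\}$. Obtain $X$ from $Ym^{-1/4}(1,\dots,1)$ by changing the signs of $\sqrt m$ coordinates chosen at random. Let $U$ be $X$ plus standard normal noise.

The logarithm of the support size is of order $\sqrt m\log m$. The signal energy, the sum of contraction coefficients and the best variational bound are all of order $\sqrt m$. However, (1) with a mixture of two normal laws gives $C\le 2+\log2$. For fixed $\varepsilon$, order $k=O(\log m)$ therefore suffices.

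This permits drastic shifts. By Carathéodory's theorem, some $p'$ with $\Delta_k(p,p')=0$ has at most $2(m+1)^k$ atoms. Its total variation distance from $p$ tends to one.

### 4.2 What Cannot Be Improved

**Proposition 1.** For every $k\ge1$ there are product encoders and laws with binary labels having the following properties.

1. *The order must be at least linear in $C$.* We have $C\le(k+1)\log 2$, $\Delta_k(p,p')=0$ and $\mathrm{TV}(p_{UY},p'_{UY})=1$.
2. *The supremum in Definition 3 is needed.* We have $m=3k^2$, $\Delta_k(p,p')=0$ and $\mathrm{TV}(p_{UY},p'_{UY})=1$. The mutual information is at most $13\log(m+1)$ under both laws.
3. *Moments cannot replace marginals.* The encoder is a single normal unit with $C\le\log(k+2)$. The label laws agree, as do the class-conditional moments of the unit's mean up to degree $k$. Nevertheless $\mathrm{TV}(p_{UY},p'_{UY})\ge0.99$.

Each weakening in parts 2 and 3 would thus make the order exponential in the information.

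## 5 Summary and Concluding Remarks

A layer of independent noisy units that carries at most $C$ nats on the training support sees, up to a small error, only feature statistics of order $O((1+C)\log m)$. Every shift that preserves these statistics nearly preserves the cross-entropy of every decoder. Order proportional to $C$ can be necessary. We have not determined whether the factor $\log m$ is needed, nor the best tolerance in (3).

# Appendix

### Notation and conventions

Logarithms are natural and $[N]=\{1,\dots,N\}$. We identify $\theta_j(x)$ with the unit vector $\sqrt{q_j(\cdot|x)}$ in a separable $L^2$ space, and put
$$d_j(x,x')=\|\theta_j(x)-\theta_j(x')\|^2\in[0,2],\qquad d=\sum_j d_j,\qquad \mu=p-p'.$$
A function of order $k$ has *weight* $B$ if the sup norms of its terms add up to at most $B$. Such a function $F$ satisfies
$$\Big|\int F\,d\mu\Big|\le 2B\Delta_k.\tag{4}$$
We use the same words for functions of a vector $a\in[0,A]^m$, with coordinates in place of features. For such a vector, $|a|=\sum_ja_j$. Finally, $K_0=e^{128}$.

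## A Proof of Theorem 1

We cover $S$ by a few balls and approximate the loss at low order on each ball. The difficulty is to join these approximations. Lemmas 2–5 construct a partition of unity on which the shift has almost no effect.

The first step is a standard packing argument (see Yang and Barron, 1999).

**Lemma 1.** There are points $c_1,\dots,c_N\in S$ with $\log N\le2r$ such that every $x\in S$ has $d(x,c_i)\le7r$ for some $i$.

*Proof.* Put $M=\lceil e^{2C+2}\rceil$. Suppose $M$ points of $S$ have pairwise distances $d>2\log(2M)$. The Bhattacharyya coefficient of two output laws is $\prod_j(1-d_j/2)\le e^{-d/2}$. By Lemma 7, a uniformly chosen point can be recovered from $U$ with error probability at most $1/2$. Hence $C\ge\frac12\log M-\log2>C$, a contradiction.

A maximal separated set therefore has $N\le M-1\le e^{2C+2}$ points. It covers $S$ with radius $2\log(2M)\le4C+7$. ∎

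The second step is the core of the proof. Fix $A,R>0$ with $\kappa:=K_0R\ge A$, and vectors $a^1,\dots,a^N\in[0,A]^m$. Define
$$\mathcal B_i=\Big\{a\in[0,A]^m:\sum_j\Big(\sqrt{a_j}-\sqrt{a^i_j}\Big)^2\le R\Big\},\qquad \frac1\gamma=\log\frac{\kappa+mA}{R}.$$
The next lemma describes one round of a prediction game. Given weights on the balls, a learner predicts a vector $z$. It is then shown one coordinate of $a$ and updates the weights. Multiplicative updates of this kind are due to Littlestone and Warmuth (1994).

**Lemma 2.** For every probability vector $\pi$ on $[N]$ there are $z\in[0,A]^m$ and positive numbers $g_i(j,v)$, indexed by $i\in[N]$, $j\in[m]$ and $v\in[0,A]$, such that, with $h=\kappa+|z|$,
$$\sum_j|a_j-z_j|\,g_i(j,a_j)\le h\quad\text{for all }i\text{ and all }a\in\mathcal B_i,\tag{5}$$
$$\sum_i\pi_i\,g_i(j,v)^{-\gamma}\le1-\gamma/2\quad\text{for all }j,v.\tag{6}$$

*Proof.* **Construction.** For $\alpha\in(0,1]$, let $z_j(\alpha)$ be the largest $v$ with $\pi\{i:a^i_j\ge v\}\ge\alpha$. Put
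$$L(\alpha)=\log\frac{\kappa+|z(\alpha)|}{R}\in[128,1/\gamma].$$
This is a left-continuous step function, so $\alpha L(\alpha)$ attains a maximum $G$ on $(0,1/16]$. Let $\alpha_*$ be the smallest maximizer. Take $z=z(\alpha_*)$ and $L=L(\alpha_*)=\log(h/R)$. Then $8\le G\le L/16$.

Say that $(j,v)$ *refutes* $i$ if
$$|v-z_j|\le700\Big(\sqrt v-\sqrt{a^i_j}\Big)^2.$$
In that case put $g_i(j,v)=h/(2800R)$, whose logarithm lies in $[L-8,L]$. Otherwise put
$$g_i(j,v)=\begin{cases}3,&|v-z_j|\le z_j/12\quad\text{(case I)},\\[2pt] 1/4,&v<11z_j/12\quad\text{(case II)},\\[2pt] \max\{e^{-2G/\alpha(j,v)},\,e^{-1/\gamma}\},&v>13z_j/12\quad\text{(case III)}.\end{cases}$$
Here $\alpha(j,v)=\pi\{i:a^i_j>12v/13\}$ and $e^{-2G/0}=0$. In case III we have $\alpha(j,v)\le\pi\{i:a^i_j>z_j\}<\alpha_*$. All these choices are Borel in $(\pi,v)$.

**Proof of (5).** The coordinates that refute $i$ contribute at most $700R\cdot h/(2800R)=h/4$. Among the others, those in case I contribute at most $|z|/4$, and so do those in case II.

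In case III we have $|a_j-z_j|\le a_j$. The term $e^{-1/\gamma}$ contributes at most $mAe^{-1/\gamma}\le R$. For the other term, let $J_l$ consist of the case III coordinates with $\alpha(j,a_j)>0$ and $\lceil G/\alpha(j,a_j)\rceil=l$. For $j\in J_l$ we have $G/l\le\alpha(j,a_j)\le1/16$, and hence $z_j(G/l)>12a_j/13$. When $J_l$ is nonempty, the maximality of $G$ gives $L(G/l)\le l$, so
$$\sum_{j\in J_l}a_j\le\tfrac{13}{12}Re^{l}.$$
Case III therefore contributes at most
$$R+\tfrac{13}{12}R\sum_{l\ge1}e^{l}e^{-2(l-1)}\le6R\le h/4.$$
Adding the four contributions proves (5).

**Proof of (6).** Every multiplier $g$ satisfies $\gamma|\log g|\le1$. Therefore
$$g^{-\gamma}\le1-\tfrac\gamma2(\log g)_++2\gamma(\log g)_-.$$
It suffices to show that $\Gamma:=\mathbb E_\pi(\log g_i)_+-4\,\mathbb E_\pi(\log g_i)_-$ is at least one.

In case I all multipliers are at least $3$, so $\Gamma\ge1$.

In case II, every $i$ with $a^i_j\ge z_j$ is refuted, because $(\sqrt{a^i_j}-\sqrt v)^2\ge z_j/576$. These indices have weight at least $\alpha_*$. Thus
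$$\Gamma\ge\alpha_*(L-8)-4\log4\ge G-\tfrac12-4\log 4\ge1.$$

In case III, every $i$ with $a^i_j\le12v/13$ is refuted, because $(\sqrt v-\sqrt{a^i_j})^2\ge v/676$. The other indices have total weight $\alpha(j,v)\le1/16$, so $\mathbb E_\pi(\log g_i)_-\le2G\le L/8$. Thus
$$\Gamma\ge\tfrac{15}{16}(L-8)-\tfrac L2\ge1.\qquad∎$$

We now use the learner's predictions as interpolation nodes. The result is a sandwiching approximation in the sense of Bazzi (2009): the error bound itself has low order. This is why no assumption on the testing support is needed.

**Lemma 3.** For every $k\ge1$ there are functions $F,E$ on $[0,A]^m$, each of order $k$ and weight $e^\kappa m^k$, such that
$$|e^{-|a|}-F(a)|\le E(a)\quad\text{for all }a\in[0,A]^m,$$
$$E(a)\le e^{\kappa}N^{1/\gamma}e^{-k/2}\quad\text{for all }a\in\bigcup_i\mathcal B_i .$$

*Proof.* Fix $a$ and a sequence $j_1,\dots,j_k\in[m]$. Start with $b_i^0=1$. In round $l$, apply Lemma 2 with $\pi_i\propto(b_i^{l-1})^{-\gamma}$ to obtain $z^l$, $h_l$ and $g^l$. Then put
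$$b^l_i=b^{l-1}_i\,g^l_i(j_l,a_{j_l}).$$
The objects $z^l,h_l,g^l$ depend only on $(j_1,a_{j_1}),\dots,(j_{l-1},a_{j_{l-1}})$. By (6), $\sum_i(b_i^k)^{-\gamma}\le Ne^{-\gamma k/2}$. Hence, for every sequence and every $i$,
$$1\le N^{1/\gamma}e^{-k/2}\,b_i^k.\tag{7}$$

Let $s_l=|z^l|$, and let $e[\cdots]$ denote divided differences of $s\mapsto e^{-s}$. Their recursion reads
$$e[s_1,\dots,s_{l-1},|a|]=e[s_1,\dots,s_l]+\sum_{j_l=1}^m(a_{j_l}-z^l_{j_l})\;e[s_1,\dots,s_l,|a|].$$
The node $s_l$ is arbitrary in this identity, so it may differ between branches of the expansion. Write $\Pi_l=\prod_{l'\le l}(a_{j_{l'}}-z^{l'}_{j_{l'}})$, with $\Pi_0=1$. After $k$ iterations,
$$e^{-|a|}=\underbrace{\sum_{l=0}^{k-1}\sum_{j_1,\dots,j_l}\Pi_l\;e[s_1,\dots,s_{l+1}]}_{F(a)}+\sum_{j_1,\dots,j_k}\Pi_k\;e[s_1,\dots,s_k,|a|].$$

By Lemma 8, $|e[s_1,\dots,s_{l+1}]|\le1/l!$. The same lemma gives
$$\big|e[s_1,\dots,s_k,|a|]\big|\le\int_{[0,\infty)^k}e^{\kappa(1-\sum_l t_l)}e^{-\sum_l t_ls_l}\,dt=\frac{e^\kappa}{h_1\cdots h_k}.$$
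The remainder is therefore bounded in absolute value by
$$E(a):=e^\kappa\sum_{j_1,\dots,j_k}\frac{|\Pi_k|}{h_1\cdots h_k}.$$
Every term of $F$ and of $E$ depends on at most $k$ coordinates. Their weights are at most $\sum_{l<k}(mA)^l/l!\le m^ke^A$ and $e^\kappa(mA/\kappa)^k$, respectively. Both are at most $e^\kappa m^k$.

Finally, let $a\in\mathcal B_i$. Summing over $j_k$, then over $j_{k-1}$, and so on, (5) gives
$$\sum_{j_1,\dots,j_k}\frac{b_i^k\,|\Pi_k|}{h_1\cdots h_k}\le1.$$
Together with (7), this bounds $E(a)$. ∎

The third step transfers Lemma 3 to the shift. From now on $1/\gamma=\log(K_0+2m/(7r))$. Let $k_1,k_2$ be positive integers, to be chosen at the end, and put
$$\tau^2=4N^{1/\gamma}e^{-k_2/2}+8m^{k_2}\Delta_{k_1+k_2}.$$
Call a measurable function $\varphi(x,y)$ a *probe* if $|\varphi|\le1$ and it depends only on $y$ and at most $k_1$ features.

**Lemma 4.** For every probe $\varphi$ and every $\lambda>0$,
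$$\iint e^{-\lambda d(x,x')}\varphi(x,y)\varphi(x',y')\,d\mu(x,y)\,d\mu(x',y')\le e^{7K_0\lambda r}\,\tau^2 .$$

*Proof.* Fix any $x'\in\mathcal X$, and put $a_j(x)=\lambda d_j(x,x')$ and $a^i=a(c_i)$. By the triangle inequality in each coordinate,
$$\sum_j\Big(\sqrt{a_j(x)}-\sqrt{a^i_j}\Big)^2\le\lambda d(x,c_i).$$
Apply Lemma 3 with $A=2\lambda$, $R=7\lambda r$ and $k=k_2$. By Lemma 1, $a(x)\in\bigcup_i\mathcal B_i$ for $x\in S$.

Regard $F$ and $E$ as functions of $x$. Since $p+p'=2p-\mu$, (4) gives
$$\Big|\int e^{-\lambda d(x,x')}\varphi\,d\mu\Big|\le\Big|\int F\varphi\,d\mu\Big|+2\int E\,dp+\Big|\int E\,d\mu\Big|\le\tfrac12e^{\kappa}\tau^2 .$$
Here $\kappa=7K_0\lambda r$. Integrate in $(x',y')$ against $|\mu|$, whose mass is at most $2$. ∎

The fourth step builds the partition of unity. Put $t=448K_0r$.

**Lemma 5.** There are measurable functions $w_1,\dots,w_N\ge0$ on $\mathcal X$, with sum $W$, such that:

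1. $W\le1$ on $\mathcal X$, and $W\ge1-e^{-t/16}$ on $S$;
2. $w_i(x)\le e^{t-8d(x,c_i)}$ on $\mathcal X$;
3. $|\int w_i\varphi\,d\mu|\le e^t\tau$ for every probe $\varphi$.

*Proof.* Put $v(x)=8(\theta_1(x),\dots,\theta_m(x))$, in the direct sum of the $L^2$ spaces. Let $Z$ be a jointly measurable isonormal Gaussian process on that space. Define
$$G_x=\exp\big(Z(v(x))-\|v(x)\|^2/2\big),\qquad \bar G=\frac1N\sum_iG_{c_i}.$$
The Gaussian moment generating function gives $\mathbb EG_x=1$ and, for real $\omega$,
$$\mathbb E\big[G_x^{1/2+\mathrm i\omega}G_{x'}^{1/2-\mathrm i\omega}\big]=e^{-(8+32\omega^2)d(x,x')}.\tag{8}$$
Let $\xi$ be an independent standard normal variable. Put $\chi(b)=\mathbb P(b+\sqrt t\,\xi\le t)$ and $\chi_1(b)=e^{b/2}\chi(b)$. Define
$$w_i(x)=\mathbb E\Big[\frac{G_{c_i}}{N\bar G}\,G_x\,\chi\Big(\log\frac{G_x}{\bar G}\Big)\Big]=\mathbb E\Big[\frac{G_{c_i}}{N\bar G}\sqrt{G_x\bar G}\;\chi_1\Big(\log\frac{G_x}{\bar G}\Big)\Big].$$

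*Property 1.* The quantity $1-W(x)$ is the probability that $\log(G_x/\bar G)+\sqrt t\,\xi>t$ under the law with density $G_x$. In particular $W\le1$.

Let $x\in S$ and choose $i$ with $d(x,c_i)\le7r$. We have $\log(G_x/\bar G)\le\log N+\log(G_x/G_{c_i})$. Under this law, $\log(G_x/G_{c_i})$ is normal with mean $\sigma^2/2$ and variance $\sigma^2=64d(x,c_i)\le448r$. Since $\log N+\sigma^2/2\le t/2$ and $\sigma^2+t\le2t$, the normal tail bound gives $1-W(x)\le e^{-t/16}$.

*Property 2.* Markov's inequality gives $\chi_1\le\mathbb Ee^{(t-\sqrt t\xi)/2}=e^{5t/8}$. Also $G_{c_i}\le N\bar G$. Therefore $w_i(x)\le e^t\,\mathbb E\sqrt{G_xG_{c_i}}$, and (8) applies with $\omega=0$.

*Property 3.* With $\zeta=1/2-\mathrm i\omega$, the Fourier transform of $\chi_1$ is
$$\hat\chi_1(\omega)=\mathbb E\int_{-\infty}^{t-\sqrt t\xi}e^{\zeta b}\,db=\frac{e^{\zeta t+\zeta^2t/2}}{\zeta}.$$
Thus $|\hat\chi_1(\omega)|\le2e^{5t/8-t\omega^2/2}$. Fourier inversion gives
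$$w_i(x)=\frac1{2\pi}\int\hat\chi_1(\omega)\,\mathbb E\big[V_\omega\,G_x^{1/2+\mathrm i\omega}\big]\,d\omega,\qquad V_\omega=\frac{G_{c_i}}{N\bar G}\,\bar G^{1/2-\mathrm i\omega}.$$
Note that $\mathbb E|V_\omega|^2\le\mathbb E\bar G=1$. By (8) and Lemma 4,
$$\mathbb E\Big|\int G_x^{1/2+\mathrm i\omega}\varphi\,d\mu\Big|^2\le e^{7K_0r(8+32\omega^2)}\tau^2=e^{t/8+t\omega^2/2}\tau^2 .$$
Fubini's theorem and the Cauchy–Schwarz inequality now yield
$$\Big|\int w_i\varphi\,d\mu\Big|\le\frac{\tau}{\pi}\,e^{11t/16}\int e^{-t\omega^2/4}\,d\omega\le e^t\tau.\qquad∎$$

The fifth step is the local approximation. Fix a measurable function $g(u,y)\in[0,1]$ and put $f(x,y)=\mathbb E[g(U,y)\mid X=x]$.

**Lemma 6.** Let $e_j$ be nonnegative unit vectors in the respective $L^2$ spaces, and put $D(x)=\sum_j\|\theta_j(x)-e_j\|^2$. For every integer $s\ge1$ there is a function $f^\circ$ of order $2s$ and weight $B_s=(e(1+2m/s))^{2s}$ such that
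$$|f-f^\circ|\le2\vartheta+\vartheta^2,\qquad \vartheta(x)=\min\Big\{2^{-s}e^{4D(x)},\ \big(100D(x)/s\big)^{s/2}\Big\}.$$

*Proof.* Write $D_j=\|\theta_j(x)-e_j\|^2$ and $\theta_j(x)=(1-D_j/2)e_j+\beta_j$. Then $\beta_j\perp e_j$ and $\|\beta_j\|^2\le\min\{1,D_j\}$. For complex $\zeta$, define
$$\Psi_x(\zeta)=\bigotimes_j\big(e_j+\zeta\beta_j-\zeta^2(D_j/2)\,e_j\big).$$
We have $\Psi_x(1)=\sqrt{q_{U|X}(\cdot|x)}$. On the circle $|\zeta|=b$,
$$\|\Psi_x(\zeta)\|^2\le\prod_j\big((1+b^2D_j/2)^2+b^2D_j\big)\le e^{2b^2D}.$$
By Cauchy's estimate, the coefficient of $\zeta^l$ has norm at most $b^{-l}e^{b^2D}$ for every $b>0$.

Let $T_x$ be the sum of the coefficients with $l\le s$. We claim that $\|\Psi_x(1)-T_x\|\le\vartheta(x)$. This is clear when $D=0$. Taking $b=2$ gives the first bound in $\vartheta$. For the second there are two cases.

- If $0<D\le s/8$, take $b^2=s/(2D)\ge4$. The tail of the series is at most $(2eD/s)^{s/2}$.
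- If $D>s/8$, take $b^2=s/(8D)<1$. The error is at most $1+\|T_x\|\le(s+2)e^{s/8}(8D/s)^{s/2}$. This is at most $(100D/s)^{s/2}$, because $s+2\le3^s$.

Put $f^\circ(x,y)=\langle T_x,g(\cdot,y)T_x\rangle$. Since $f(x,y)=\langle\Psi_x(1),g(\cdot,y)\Psi_x(1)\rangle$, the error bound follows.

Expanding the tensor product writes $T_x$ as a sum of at most $\sum_{l\le s}\binom{2m}{l}\le(e(1+2m/s))^s$ vectors. Each has norm at most one and depends on at most $s$ features. This gives the order and the weight of $f^\circ$. ∎

**Completion of the proof.** Take $s=\lceil2t\rceil$ and $k_1=2s$. Let $f_i$ be the approximation of Lemma 6 with $e_j=\theta_j(c_i)$. Then $|f-f_i|\le3\cdot2^{-s}e^{8d(x,c_i)}$. Decompose
$$f=(1-W)f+\sum_iw_i(f-f_i)+\sum_iw_if_i .$$

Properties 1 and 3, with $\varphi=1$, show that $1-W$ has mean at most $e^{-t/16}+Ne^t\tau$ under each of $p$ and $p'$. Property 2 bounds the second term pointwise by $3Ne^t2^{-s}$. Property 3 applies to each term of each $f_i$. Therefore
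$$\Big|\int f\,d\mu\Big|\le e^{-t/16}+6Ne^t2^{-s}+B\tau,\qquad B=2Ne^tB_s .$$
The first two terms are each at most $\varepsilon/4$, by the choices of $t$ and $s$.

Let $k_2$ be the smallest integer with $e^{k_2/2}\ge16B^2N^{1/\gamma}/\varepsilon^2$. Then
$$B\tau\le\frac\varepsilon4+\frac{B^2\tau^2}{\varepsilon}\le\frac\varepsilon2+\frac{8B^2}{\varepsilon}m^{k_2}\Delta_{k_1+k_2}\le\frac\varepsilon2+(2m)^{k_2}\Delta_{k_1+k_2}.$$
Each of $s$, $\log B$, $(\log N)/\gamma$ and $\log(1/\varepsilon)$ is at most a universal multiple of $r\log(2+m/r)$. Hence $k_1+k_2\le Kr\log(2+m/r)$ for a universal $K$.

Taking the supremum over $g$, and using that $\Delta_k$ is nondecreasing in $k$, proves (3). The remaining statements follow from $0\le-\log Q\le\log(1/\eta)$ and Hoeffding's inequality. ∎

## B Proofs of the Other Results

**Proof of Corollary 1.** Let $q_U$ be the law of $U$ under $p$, and put
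$$S'=\{x:\mathcal D(q_{U|X}(\cdot|x)\|q_U)\le I/\varepsilon\}.$$
Markov's inequality gives $p_X(S')\ge1-\varepsilon$. By (1), the information on $S'$ is at most $I/\varepsilon$.

We use the duality between approximation and indistinguishability (Bogdanov et al., 2016). Suppose the uniform distance on $S'\times\mathcal Y$ from $\ell$ to the functions of order $k$ is positive. By the Hahn–Banach theorem it equals $\int\ell\,d\nu$ for a signed measure $\nu$ of total absolute mass one that annihilates those functions. Since they include the constants, $\nu=(p_1-p_2)/2$ for two laws on $S'\times\mathcal Y$ with $\Delta_k(p_1,p_2)=0$. Apply Theorem 1 to this pair. ∎

**Proof of Corollary 2.** The encoder $(U,U^*)$ is a product. Conditional independence gives $I(X;U,U^*)\le I(X;U)+I(X;U^*)$ for every input law. Apply (3) to this encoder with a constant label. The pair $(U,Y)$ is obtained from $(U,U^*)$ by the same kernel in both domains, which cannot increase total variation. ∎

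**Proof of Theorem 2.** Apply Lemma 6 with $e_j=\sqrt{\tilde q_j}$, enlarging the dominating measures if necessary. Squared Hellinger distance is at most relative entropy, so $D\le\rho$.

Both $f^\circ$ and $D^s$ have order at most $2s$. Each therefore has the same mean under $p$ and $p'$. With $M=\mathbb E_p(100\rho/s)^s$, it follows that $\vartheta^2$ has mean at most $M$ under both laws. Thus $|\int f\,d\mu|\le4\sqrt M+2M$. This proves the claim when $M\le1$, and the claim is trivial otherwise. ∎

**Proof of Proposition 1.** In each example the two laws have the same input marginal. The label is a function of $X$ under $p$, and is the opposite label under $p'$.

*Part 1.* Let $U=X$ be uniform on $\{0,1\}^{k+1}$, and let the label be the parity. Any $k$ coordinates together with the label are uniform under both laws.

*Part 2.* We use square nodes, as in Špalek (2008). Let
$$\mathcal V=\{0,1,2\}\cup\{3j^2:1\le j\le k\},\qquad \nu(v)=\prod_{v'\in\mathcal V\setminus\{v\}}(v-v')^{-1}.$$
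By Lagrange interpolation, $\nu$ annihilates polynomials of degree at most $k$. Draw $V$ with probabilities proportional to $|\nu|$. Let $U=X$ be a uniform string in $\{0,1\}^m$ with $V$ ones, and let the label be the sign of $\nu(V)$.

Given $V$, the probability of a pattern on $k$ coordinates is a polynomial in $V$ of degree at most $k$. Hence $\Delta_k=0$. Moreover,
$$\Big|\frac{\nu(3j^2)}{\nu(0)}\Big|=\frac{2}{(3j^2-1)(3j^2-2)}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{j^4}.$$
Therefore $\mathbb EV\le2+6\sum_jj^{-2}<12$, and
$$I(X;U)=H(X)\le\log(m+1)+\mathbb EV\log m\le13\log(m+1).$$

*Part 3.* Let $X$ be binomial with parameters $k+1$ and $1/2$, and let the label be its parity. The moments agree because $\sum_i(-1)^i\binom{k+1}{i}i^l=0$ for $0\le l\le k$. Take $U\sim\mathcal N(bX,1)$. There are $k+2$ inputs, so $C\le\log(k+2)$. The total variation distance tends to one as $b\to\infty$. ∎

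## C Auxiliary Results

The following facts are classical.

**Lemma 7 (Bhattacharyya and Fano bounds).** Let $J$ be uniform on $[M]$, and let $U$ have density $f_i$ given $J=i$. The maximum likelihood estimate of $J$ has error probability
$$P_e\le\max_i\sum_{i'\ne i}\int\sqrt{f_if_{i'}}.$$
Moreover, $I(J;U)\ge(1-P_e)\log M-\log2$.

**Lemma 8 (Hermite–Genocchi formula; see de Boor, 2005).** For a smooth function $\phi$ and real nodes $s_0,\dots,s_k$, not necessarily distinct,
$$\phi[s_0,\dots,s_k]=\int\phi^{(k)}\Big(\sum_{l=0}^kt_ls_l\Big)\,dt_1\cdots dt_k.$$
The integral is over $t_1,\dots,t_k\ge0$ with $t_0=1-\sum_{l\ge1}t_l\ge0$. The divided difference is symmetric in the nodes.
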